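# Open Type Kronecker Designs of Optimal Order for Nested Trigonometric Models with Bounded Doubling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the designs $x_i=i\theta \bmod 1$ for a nested family of trigonometric regression models. The frequency sets $\Lambda_1\subset\Lambda_2\subset\dots\subset\mathbb Z^d$ are only assumed to satisfy the doubling condition $|\Lambda_t-\Lambda_t|\le K|\Lambda_t|$. We prove that one generator $\theta$ keeps the normalized information matrix within $C(K)|\Lambda_t|/n$ of the identity, for every sample size $n$ and every $t$. No infinite design sequence achieves a smaller order for all $n$. For hierarchical models in a fixed dimension, bounded doubling is also necessary for such a generator to exist. These results rest on an extension theorem in Diophantine approximation. If some components of $\theta$ are prescribed arbitrarily, the others can be chosen so that $k\cdot\theta$ has distance at least $c(K)/|\Lambda_t|$ from the integers whenever $k\in\Lambda_t-\Lambda_t$ involves a free component. Countably many families with a common $K$ can be treated at once, with constants depending on the family. This gives an exact criterion for completing a partial generator. The proofs establish existence and do not provide a practical algorithm.

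## 1 Introduction

Our purpose is to decide when a single Kronecker sequence $x_i=i\theta\bmod 1$ can serve all sample sizes and all members of a growing family of models without any loss in order. Rafajłowicz and Schwabe [16] proposed such sequences as designs for nonparametric regression, together with a *quasi least squares estimator* which treats the information matrix as the identity. They select the generator $\theta$ by a sieve which adds one component at a time. The sieve is run for one sample size and one model, and it is restarted if no continuation is found. Their aim, however, is a generator which remains good when the sample size and the model change.

This raises two questions. For which families of models does such a generator exist? Which partial generators can be continued? We answer both for trigonometric models whose frequency sets have bounded doubling.

For one fixed model, lattice designs are studied in [17] and real generators in [11]. A union bound then gives a generator which separates the frequencies well. Summing this bound over infinitely many models costs logarithmic factors, as it does for the extensible lattice rules of [10]. For a typical generator the loss is real: when the models are cubes, the generators without loss are the badly approximable vectors, which form a null set.

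For boxes whose sides grow like fixed powers of one parameter, one is led to weighted badly approximable vectors. Schmidt's conjecture, that one vector can serve two different weights, was proved in the plane by Badziahin, Pollington and Velani [2] and in all dimensions by Beresnevich [5]. Winning properties were obtained in [1], [6] and [21]. Kleinbock and Neckrasov [13] allow more general weight functions, subject to growth conditions. The completion of a prescribed component is settled for power weights in the plane in [2] and [1]. Datta and Shao [7] treat affine subspaces in higher dimensions under nearly optimal Diophantine conditions.

Our main result, Theorem 1, goes beyond these existence results in three respects. The frequency sets are arbitrary nested sets of bounded doubling, with no assumption on their shape or growth. The prescribed components are subject to no condition, a feature known from twisted approximation [4]. Finally, the constant depends on the doubling constant alone. On the other hand, we obtain full Hausdorff dimension and make no claim about winning properties.

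The proof uses several earlier ideas. Fixing all components but one, and sorting linear forms by the coefficient of the free component, comes from [2]. Counting lattice points with the help of conditions secured at earlier stages is the method of [5]. Auxiliary conditions with weaker thresholds also appear in [6]. The final induction follows [15] and [3]. The new steps are thresholds which adapt to the prescribed components (Lemma 4) and a bound, derived from nestedness, for the number of conditions acting at one scale (Lemma 7).

## 2 Statement of the problem

A bounded measurable response $f$ on $[0,1]^d$ is observed as $y_i=f(x_i)+\epsilon_i$, $i=1,\dots,n$. The errors are uncorrelated, with mean zero and variance $\sigma^2$. Put $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $v_k(x)=\mathrm e(k\cdot x)$.

A *model* is a finite nonempty set $\Lambda\subset\mathbb Z^d$, and $N=|\Lambda|$ is its size. The quasi least squares estimator and the normalized information matrix are

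$$\hat f_n=\sum_{k\in\Lambda}\Big(\frac1n\sum_{i=1}^n y_i\overline{v_k(x_i)}\Big)v_k,\qquad M_n(\Lambda)=\Big(\frac1n\sum_{i=1}^n\overline{v_k(x_i)}\,v_l(x_i)\Big)_{k,l\in\Lambda}.$$

If $\Lambda=-\Lambda$, this is the usual model of sines and cosines after a unitary change of basis.

A *chain* is a sequence of models $\Lambda_1\subset\Lambda_2\subset\cdots$. It is a *$K$-chain* if the following doubling condition holds:

**(DB)** $\quad|\Lambda_t-\Lambda_t|\le K|\Lambda_t|$ for all $t$.

Thus the information matrix involves at most $KN$ different moments of the design. Two examples are the following.

1. Let $\Lambda_t=\Omega_t\cap\mathbb Z^d$, where the $\Omega_t$ are any nested compact convex sets symmetric about $0$. We call this a *convex chain*. If $k,l\in2\Omega_t$ are congruent modulo 4, then $(k-l)/4\in\Lambda_t$. Hence $|2\Omega_t\cap\mathbb Z^d|\le4^d|\Lambda_t|$, and (DB) holds with $K=4^d$.

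2. Let $\Lambda_t=\{h_1g_1+\dots+h_rg_r:h_j\in\mathbb Z,\ |h_j|\le m_j(t)\}$, with arbitrary $g_j\in\mathbb Z^d$ and nondecreasing integers $m_j(t)\ge0$. Then (DB) holds with $K=2^r$, whatever $d$ is.

A generator $\theta\in\mathbb R^d$ is called *good* for a chain if there is a constant $C$ such that the design $x_i=i\theta\bmod1$ satisfies

$$\|M_n(\Lambda_t)-I\|_{op}\le C\,\frac{|\Lambda_t|}{n}\qquad\text{for all }n,t\ge1.\tag{1}$$

**Remark 1** *The order in (1) is optimal among all infinite design sequences. Indeed, the matrix $n(M_n-I)$ changes by a matrix with eigenvalue $N-1$ when one point is added. So $\|M_n-I\|_{op}\ge(N-1)/(2n)$ for at least one of any two consecutive values of $n$.*

We write $\|x\|$ for the distance from $x\in\mathbb R$ to $\mathbb Z$. For $d_0\le d$ we regard $\mathbb Z^{d_0}$ as the set of vectors in $\mathbb Z^d$ whose last $d-d_0$ components vanish. In particular, $\mathbb Z^0=\{0\}$.

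Section 3 translates (1) into a Diophantine condition and gives its statistical consequences. Section 4 contains the extension theorem. It is applied to experimental designs in Section 5 and to the selection of generators in Section 6.

## 3 The quasi least squares estimator for separated frequencies

The following lemma is standard.

**Lemma 1** *Let $x_i=i\theta\bmod1$, and let $\Delta$ be the minimum of $\|(k-l)\cdot\theta\|$ over distinct $k,l\in\Lambda$. Then $\|M_n(\Lambda)-I\|_{op}\le1/(n\Delta)$. Conversely, $\|M_n(\Lambda)-I\|_{op}\le1/2$ implies $\Delta\ge1/(4\pi n)$.*

**Proof.** Montgomery and Vaughan [14] proved that

$$\Big|\sum_{k\ne l}\frac{u_k\bar u_l}{\sin\pi(\xi_k-\xi_l)}\Big|\le\frac1\Delta\sum_k|u_k|^2$$

whenever the real numbers $\xi_k$ are $\Delta$-separated modulo 1. Take $\xi_k=k\cdot\theta$, and apply this inequality to both terms in

$$\sum_{i=1}^n\mathrm e(i\xi)=\frac{\mathrm e((n+\frac12)\xi)-\mathrm e(\xi/2)}{2\sqrt{-1}\,\sin\pi\xi}.$$

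This gives the first assertion. For the second, each off-diagonal entry has modulus at most $1/2$, and it differs from 1 by at most $2\pi n\|(k-l)\cdot\theta\|$. •

Consequently, $\theta$ is good for a chain if and only if it satisfies the separation condition

**(SP)** There is $c>0$ such that $\|k\cdot\theta\|\ge c/|\Lambda_t|$ for all $t$ and all nonzero $k\in\Lambda_t-\Lambda_t$.

Let $d_\Lambda(f)$ be the distance in the supremum norm from $f$ to the span of the $v_k$, $k\in\Lambda$. Let $q=N^{-1}\operatorname{tr}M_n(\Lambda)^{-1}-1$ be the design criterion of [16].

**Proposition 1** *If $\|M_n(\Lambda)-I\|_{op}\le\eta\le1/2$, then $0\le q\le2\eta^2$ and*

$$IMSE(\hat f_n,f):=E\|\hat f_n-f\|_2^2\le\frac{\sigma^2N}{n}+\big(3d_\Lambda(f)+\eta\|f\|_2\big)^2.$$

**Proof.** The eigenvalues of $M_n$ are $1+\eta_k$, with $|\eta_k|\le\eta$ and $\sum\eta_k=0$. Hence $q=N^{-1}\sum\eta_k^2/(1+\eta_k)$, which proves the first assertion.

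The integrated variance is $\sigma^2N/n$. The linear map $T:f\mapsto E\hat f_n$ satisfies $\|Th\|_2\le\sqrt{1+\eta}\,\|h\|_\infty$. It also satisfies $\|Tg-g\|_2\le\eta\|g\|_2$ for $g$ in the span of the model. Taking for $g$ a best uniform approximation to $f$, we get

$$\|Tf-f\|_2\le(\sqrt{1+\eta}+1+\eta)\,d_\Lambda(f)+\eta\|f\|_2.\qquad\bullet$$

## 4 Extension of generators – general results

**Theorem 1** *For every $K\ge1$ there are $c>0$ and $\omega>0$, depending only on $K$, with the following property. Let $0\le d_0<d$, let $\theta'\in\mathbb R^{d_0}$ be arbitrary, and let $(\Lambda^{(j)}_t)_{t\ge1}$, $j=1,2,\dots$, be $K$-chains in $\mathbb Z^d$. Then there is $\theta''\in[0,1]^{d-d_0}$ such that $\theta=(\theta',\theta'')$ satisfies*

$$\|k\cdot\theta\|\ge\frac{c\,j^{-\omega}}{|\Lambda_t^{(j)}|}\qquad\text{for all }j,t\text{ and all }k\in\big(\Lambda^{(j)}_t-\Lambda^{(j)}_t\big)\setminus\mathbb Z^{d_0}.\tag{2}$$

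*The set of $\theta''$ for which (2) holds with some positive constant in place of $c$ has Hausdorff dimension $d-d_0$.*

The proof occupies this section. We first replace the chains by convex bodies in lattices of bounded rank. Then we move $\theta$ along a line and remove forbidden parameters scale by scale.

### 4.1 Lattice points in convex bodies

A *body* for a lattice $L$ is a compact convex set $Q$ in the real span of $L$, symmetric about $0$ and with nonempty interior. Put $\#Q=|Q\cap L|$. All lattices below have rank at most $r+1$. The constants in $\ll$, $\gg$ and $\asymp$ depend only on $r$ and on the number $\ell$ introduced in Section 4.2.

If $\sigma_1\le\dots\le\sigma_\nu$ are the successive minima of $Q$, then

$$\#Q\asymp\prod_{i=1}^\nu\max(1,1/\sigma_i).\tag{3}$$

The upper bound follows from Henk's inequality $\#Q\le2^{\nu-1}\prod\lfloor2/\sigma_i+1\rfloor$, see [9]. For the lower bound, combine independent vectors attaining the minima, with integer coefficients of modulus at most $1/(\nu\sigma_i)$.

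For $\lambda\ge1$, (3) gives

$$\#(\lambda Q)\ll\lambda^\nu\#Q,\qquad\text{and}\qquad\#(\lambda Q)\gg\lambda\#Q\ \text{ if }\#Q>1.\tag{4}$$

Together with Minkowski's second theorem, it also gives

$$\#Q\asymp\operatorname{vol}(Q)/\det L\qquad\text{if }Q\cap L\text{ spans the whole space.}\tag{5}$$

For a real linear form $\xi$ and $u>0$, define a body for $L\times\mathbb Z$ by

$$B(Q,\xi,u)=\{(z,h):z\in Q,\ |\xi(z)+h|\le u\}.$$

**Lemma 2** *Let $L$ have rank at most $r$, let $B=B(Q,\xi,u)$ and let $\lambda\ge1$. Then*

$$\frac{\#B}{\#Q}\ll u+\frac{\#(B/\lambda)}{\#(Q/\lambda)}.$$

**Proof.** Let $V$ be the span of the lattice points of $B$. If $(0,1)\in V$, then $V=V'\times\mathbb R$, where $V'$ is spanned by lattice points of $Q$. Applying (5) in $V$ and in $V'$ gives $\#B\ll u\#Q$.

Otherwise the projection $(z,h)\mapsto z$ is injective on $V$. Let $\tau_i$ and $\sigma_i$ be the minima of $B$ and $Q$. Then $\sigma_i\le\tau_i\le1$ for $i\le\dim V$, and the remaining $\tau_i$ exceed 1. By (3),

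$$\frac{\#B}{\#(B/\lambda)}\asymp\prod_{i\le\dim V}\min(\lambda,1/\tau_i)\le\prod_{i\le\dim V}\min(\lambda,1/\sigma_i)\ll\frac{\#Q}{\#(Q/\lambda)}.\qquad\bullet$$

### 4.2 From chains to convex bodies

Let $r,\ell\ge1$ be integers. An *$(r,\ell)$-ladder* is a family $(L_t,Q_t,\phi_t)$ indexed by a set of positive integers. Here $L_t$ is a lattice of rank at most $r$, $Q_t$ is a body, and $\phi_t:L_t\to\mathbb Z^d$ is a homomorphism. We require

$$\phi_t(2^{-a}Q_t\cap L_t)\subset\phi_{t'}(\ell2^{-a}Q_{t'}\cap L_{t'})\qquad\text{for }t\le t',\ a=0,1,2,\dots\tag{6}$$

**Lemma 3** *For every $K$ there are $r$, $\ell$ and $C_1$ such that the indices of any $K$-chain split into at most $r+1$ classes, each carrying an $(r,\ell)$-ladder with*

$$\Lambda_t-\Lambda_t\subset\phi_t(Q_t\cap L_t),\qquad\#Q_t\le C_1|\Lambda_t|.$$

**Proof.** Fix $t$ and put $S=S_t=\Lambda_t-\Lambda_t$. Write $jS$ for the $j$-fold sumset. We use two facts from additive combinatorics (see [18] and [20], Chapters 5 and 6). The Plünnecke–Ruzsa inequality gives $|jS|\le K^{2j}|\Lambda_t|$. Ruzsa's form of Freiman's theorem states that $2S$ contains a progression $P=\{\sum h_ig_i:|h_i|\le m_i\}$ with integer $m_i$, whose rank is bounded in terms of $K$ and for which $|P|\ge c_1(K)|\Lambda_t|$.

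Choose a maximal set $X\subset S$ such that the translates $x+P$, $x\in X$, are disjoint. Then $|X|\le|3S|/|P|$ is bounded, and $S\subset X+P+P$. Let $\phi$ send the unit vectors of an integer lattice $L$ to the $g_i$ and to the elements of $X$. Put $Q=\prod[-2m_i,2m_i]\times[-1,1]^X$. For integers $r$ and $\ell_0$ depending only on $K$, the rank of $L$ is at most $r$, and

$$S\subset\phi(Q\cap L),\qquad\phi(jQ\cap L)\subset j\ell_hS\quad(j=1,2,\dots)\tag{7}$$

holds with $h=0$.

We now use the usual reduction of rank. Put $\ell_{h+1}=\ell_h(3\ell_h+1)$. Suppose that (7) holds and that $3\ell_hQ$ contains a nonzero $v\in\ker\phi$. We may take $v$ primitive. Replace $L$ by $L/\mathbb Zv$ and $Q$ by its image $Q'$. Every lattice point of $jQ'$ lifts to a lattice point of $(j+3\ell_h)Q$, so (7) holds with $h+1$ for the new data.

After $h\le r$ steps we have (7) and $\ker\phi\cap3\ell_hQ=\{0\}$. In particular, $\phi$ is injective on $Q\cap L$, so $\#Q\le|\ell_hS|\le C_1|\Lambda_t|$.

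Classify the indices by the final value of $h$. Let $t\le t'$ be in one class, and let $k\in\phi_t(2^{-a}Q_t\cap L_t)$. For $1\le j\le2^a$ we have $jk\in\ell_hS_t\subset\ell_hS_{t'}$. Hence $jk=\phi_{t'}(z_j)$ for a lattice point $z_j\in\ell_hQ_{t'}$. The vectors $z_{j+1}-z_j-z_1$ lie in $\ker\phi_{t'}\cap3\ell_hQ_{t'}$, so they vanish. Thus $2^az_1\in\ell_hQ_{t'}$, which proves (6) with $\ell=\ell_r$. •

Theorem 1 will follow from a statement about one real parameter.

**Proposition 2** *For every $r$ there is $\omega>0$ such that, for every $\ell$ and $0<\gamma\le1/(12r+12)$, there is $\rho_0=\rho_0(r,\ell,\gamma)>0$ with the following property. Let $(L_t^{(j)},Q_t^{(j)},\phi_t^{(j)})$, $j=1,2,\dots$, be $(r,\ell)$-ladders. Let $\alpha:\mathbb Z^d\to\mathbb R$ and $\beta:\mathbb Z^d\to\mathbb Z$ be homomorphisms. Then the set $F$ of $y\in[0,1]$ satisfying*

$$\|\alpha(k)+y\beta(k)\|\ge\frac{\rho_0j^{-\omega}}{\#Q_t^{(j)}}\tag{8}$$

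*for all $j,t$ and all $k\in\phi^{(j)}_t(Q^{(j)}_t\cap L^{(j)}_t)$ with $\beta(k)\ne0$ has Hausdorff dimension at least $1-\gamma$.*

In Sections 4.3 and 4.4 we fix $\alpha$, $\beta$ and one ladder with finitely many indices. The letters $\alpha$ and $\beta$ also denote the linear extensions of $\alpha\circ\phi_t$ and $\beta\circ\phi_t$.

### 4.3 The choice of thresholds

Let $Q$ be any body for $L=L_t$. Let $Z(Q,u)$ be the number of lattice points $(z,h)$ of $B(Q,\alpha,u)$ with $\beta(z)=0$. These points do not move with $y$, so we have no control over them. By (4), $Z(2Q,2u)\ll Z(Q,u)$. Define

$$D(Q,u)=\frac{u\,\#Q}{Z(Q,u)}.$$

This quantity has a geometric meaning. For finite $S\subset\mathbb Z^d$, let $U(S,u)$ be the measure of

$$\{(\beta(k),\alpha(k)+v):k\in S,\ |v|\le u\}\subset\mathbb Z\times(\mathbb R/\mathbb Z),$$

with respect to counting measure times Lebesgue measure. Then

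$$D(Q,u)\asymp U(\phi_t(Q\cap L),u).\tag{9}$$

To see this, count for each $(b,x)\in\mathbb Z\times[0,1)$ the lattice points $(z,h)$ with $z\in Q$, $\beta(z)=b$ and $|\alpha(z)+h-x|\le u$. This function has integral $2u\#Q$. It is positive exactly on the set defining $U$, and taking differences shows that it is at most $Z(2Q,2u)$. Hence $U\gg D$. The corresponding function for $(2Q,2u)$ has integral $\ll u\#Q$ and is at least $Z(Q,u)$ on the same set. Hence $U\ll D$.

From (9), (4) and $1\le Z(Q,u)\le(2u+1)\#Q$ we obtain

$$D(Q,u)\le u\#Q,\qquad D(Q,u)\ge1/3\ \text{ for }u\ge1,\tag{10}$$

$$D(Q,u)\ll D(Q,u')\le(u'/u)D(Q,u)\qquad\text{for }u\le u',\tag{11}$$

$$D(Q/\lambda,u/\lambda)\gg\lambda^{-r-1}D(Q,u)\qquad\text{for }\lambda\ge1.\tag{12}$$

Since $\alpha$ is arbitrary, $D(Q,u)$ may be nearly constant over a long range of $u$. The next lemma places a threshold at the start of a range in which $D$ grows linearly.

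**Lemma 4** *There are $w_*>0$ and $\kappa>0$, depending only on $r$, such that for every body $Q$ and every $0<w\le w_*$ there are integer powers of two $\delta$ and $\Theta\ge2$ which satisfy, with $H=\Theta^{6(r+1)}$:*

a) *$\Theta\ge\frac12w^{-2\kappa}$, $\ w\Theta^3\le1$ and $H\delta<1$;*

b) *$D(Q,\delta)<2w\Theta^2$, and $D(Q,u)>w$ for all $u\ge\delta$;*

c) *$D(Q,H\delta)\gg Hw$.*

**Proof.** Write $Z(u)$ and $D(u)$ for short. The span of the points counted by $Z(u)$ increases with $u$, so it takes at most $r+2$ values. Consider an interval on which it equals $V$. Put $W=V\cap(Q\times\mathbb R)$, $A(z,h)=\alpha(z)+h$ and $u_V=\sup_W|A|\in[0,\infty]$. By (5), $Z(u)$ is comparable on this interval to a fixed multiple of $\operatorname{vol}(W\cap\{|A|\le u\})$.

For $u\ge u_V$ this volume is constant. For $u<u_V$ it is comparable to a fixed multiple of $u$. Indeed, by Brunn's concavity theorem the sections $W\cap\{A=x\}$ are no larger than the central one, and for $|x|\le u_V/2$ they are at least $2^{-r}$ times as large.

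Thus $(0,\infty)$ splits into at most $r+2$ intervals on which $Z$ varies by a bounded factor, and at most $r+2$ *flat* intervals on which $D$ does. Record one value of $D$ from each flat interval.

Put $m=6r+9$ and $2\kappa=m^{-r-3}$. Let $\Theta_0$ be the largest power of two not exceeding $w^{-2\kappa}$, and let $\Theta_{j+1}=\Theta_j^m$. One of the $r+3$ ranges $[w\Theta_j,w\Theta_{j+1})$, $0\le j\le r+2$, contains no recorded value. Let $\Theta=\Theta_j$ for such a $j$. Then $w\Theta^m\le1$, and $\Theta$ is as large as we please if $w_*$ is small.

By (10) there is a smallest power of two $\delta$ with $D(\delta)\ge w\Theta^2$. Now (11) gives b). It also gives

$$w\Theta^2\ll D(u)\le2w\Theta^{m-1}\le2/\Theta\qquad\text{for }\delta\le u\le H\delta.$$

By (10) this forces $H\delta<1$, which completes a).

No flat interval meets $[\delta,H\delta]$, because its recorded value would lie in $[w\Theta,w\Theta^m)$. So $[\delta,H\delta]$ is covered by at most $r+2$ intervals on which $Z$ varies by a bounded factor. Since $Z(2u)\ll Z(u)$, it follows that $Z(H\delta)\ll Z(\delta)$. This proves c). •

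### 4.4 The excluded sets

Fix $0<\rho\le\min(w_*,1)$. For integers $a\ge0$ and $b$, define

$$Q_{t,a,b}=\{z\in2^{-a}Q_t:|\beta(z)|\le2^b\},\qquad w(Q_{t,a,b})=\rho\Big(\frac{\#Q_{t,a,b}}{\#Q_t}\Big)^{1/(2r)}.$$

We regard each of these bodies as labelled by $(t,a,b)$. The family is closed under halving, since $Q_{t,a,b}/2=Q_{t,a+1,b-1}$. For a member $Q$ and a power of two $\lambda\ge1$, (4) gives

$$\lambda^{-1/2}w(Q)\ll w(Q/\lambda)\le w(Q).\tag{13}$$

Call $Q=Q_{t,a,b}$ *active* if it contains a lattice point $z$ with

$$2^{b-1}<|\beta(z)|\le2^b.\tag{14}$$

There are finitely many active bodies, and all have $b\ge0$. For each, choose $\delta$, $\Theta$ and $H$ by Lemma 4 with $w=w(Q)$. Define its *generation* $s$ and its *index* $i\ge0$ by

$$2^{-s}=\delta2^{-b},\qquad2^i\le\#Q_t/\#Q<2^{i+1}.$$

Its *type* is $(i,a,b,\delta)$. The active body of a given type with the largest $t$ is the *representative* of that type.

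To a representative $Q=Q_{t,a,b}$ we attach an *excluded set* $E(Q)$ of generation $s$. It is the union of the half-open dyadic intervals in $[0,1)$ of length $2^{-s}$ which contain a point $y$ with

$$\|\alpha(z)+y\beta(z)\|\le\delta\quad\text{for some }z\in\ell2^{-a}Q_t\cap L_t\text{ satisfying (14).}$$

**Lemma 5** *Let $Q=Q_{t,a,b}$, not necessarily active, and let $D(Q,u)\le w(Q)$. Suppose that $y\in[0,1)$ and $\|\alpha(z)+y\beta(z)\|\le u$ for a lattice point $z\in Q$ with $\beta(z)\ne0$. Then $y$ lies in an excluded set whose generation $s$ satisfies $2^{-s}\ge u2^{-b}$.*

**Proof.** Choose $b'\le b$ with $2^{b'-1}<|\beta(z)|\le2^{b'}$. Then $Q'=Q_{t,a,b'}$ is active. Since $Z(Q',u)=Z(Q,u)$,

$$D(Q',u)=\frac{\#Q'}{\#Q}D(Q,u)\le\Big(\frac{\#Q'}{\#Q}\Big)^{1/(2r)}w(Q)=w(Q').$$

By Lemma 4 b), the threshold $\delta'$ of $Q'$ exceeds $u$. By (6), $y$ lies in the excluded set of the representative of the type of $Q'$. Its generation satisfies $2^{-s}=\delta'2^{-b'}\ge u2^{-b}$. •

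**Lemma 6** *Let $Q$ be a representative of generation $s$, with parameters $\delta,\Theta,H$. Let $J\subset[0,1)$ be a dyadic interval of length $2^{-s'}=H2^{-s}$ which meets no excluded set of generation at most $s'$. Then*

$$\operatorname{mes}(E(Q)\cap J)\ll\Theta^{-1}\operatorname{mes}J.$$

**Proof.** Let $Q=Q_{t,a,b}$, $w=w(Q)$ and $u=H\delta$, so that $\operatorname{mes}J=u2^{-b}$. Fix $y_0\in J$ and put $B=B(Q,\alpha+y_0\beta,u)$.

If $y\in E(Q)\cap J$, there is a lattice point $(z,h)$ with $z\in\ell Q$, satisfying (14) and $|\alpha(z)+y\beta(z)+h|\le2\delta$. Add to it the points counted by $Z(Q,\delta)$. This gives $Z(Q,\delta)$ distinct lattice points satisfying (14) and

$$|\alpha(z)+y\beta(z)+h|\le3\delta.$$

All of them lie in $(\ell+3)B$. A fixed point satisfying (14) obeys the last inequality only on an interval of length at most $12\delta2^{-b}$. Integration over $y$ and (4) therefore give

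$$\frac{\operatorname{mes}(E(Q)\cap J)}{\operatorname{mes}J}\ll\frac{\delta\,\#B}{u\,Z(Q,\delta)}=D(Q,\delta)\,\frac{\#B}{u\,\#Q}.\tag{15}$$

Let $\lambda\ge1$ be the smallest power of two with $D(Q/\lambda,u/\lambda)\le w(Q/\lambda)$. It exists, because the left side tends to zero by (10) while the right side is bounded away from zero. Lemma 4 b) shows that $\lambda\ge2$. Minimality, (12) and (13) give

$$D(Q/\lambda,u/\lambda)\gg D(2Q/\lambda,2u/\lambda)>w(2Q/\lambda)\gg\lambda^{-1/2}w.\tag{16}$$

On the other hand, (12) and Lemma 4 c) give $w\ge D(Q/\lambda,u/\lambda)\gg\lambda^{-r-1}Hw$. Hence $\lambda\gg\Theta^6$.

Apply Lemma 5 to $Q/\lambda$ and $u/\lambda$. Since $(u/\lambda)(2^b/\lambda)^{-1}=2^{-s'}$, the hypothesis on $J$ shows that every lattice point of $B/\lambda$ has $\beta(z)=0$. Thus $\#(B/\lambda)=Z(Q/\lambda,u/\lambda)$. Lemma 2 and (16) yield

$$\frac{\#B}{u\,\#Q}\ll1+\frac1{\lambda D(Q/\lambda,u/\lambda)}\ll1+\frac1{w\Theta^3}.$$

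By Lemma 4 a) and b), the right side of (15) is $\ll w\Theta^2+\Theta^{-1}\ll\Theta^{-1}$. •

**Lemma 7** *The number of representatives with given generation $s$ and given index $i$ is*

$$\ll(i+1)\big(i+1+\log(1/\rho)\big).$$

**Proof.** If $Q=Q_{t,a,b}$ is active, then $\#Q_t\ge\#(2^aQ)\gg2^a\#Q$ by (4). So there are $\ll i+1$ possible values of $a$. Since $s$ and $b$ determine $\delta$, it remains to count the values of $b$.

Let these be $b_1<\dots<b_R$. For each $b_j$ choose a representative $P_j$ of generation $s$ and index $i$. Its threshold is $\delta_j=2^{b_j-s}$. Let $S_j\subset\mathbb Z^d$ be the image of its lattice points, and choose $k_j\in S_j$ with $2^{b_j-1}<|\beta(k_j)|\le2^{b_j}$. Let $P_*$ be one of the $P_j$ with the largest value of $t$. Denote this value by $t_*$, and the threshold of $P_*$ by $\delta_*\ge\delta_1$.

Consider the $2^{\lfloor(R-1)/3\rfloor}$ subset sums of $k_4,k_7,k_{10},\dots$ If $j$ is the largest subscript at which two subsets differ, the values of $\beta$ on the two sums differ by more than

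$$\Big(\frac12-\frac17\Big)2^{b_j}>2^{b_1+1}.$$

So the translates of $S_1$ by these sums have disjoint images under $\beta$. By (6), they all lie in $\phi_{t_*}(R\ell Q_{t_*}\cap L_{t_*})$. Now (9), (4) and $P_*\subset Q_{t_*}$ give

$$2^{\lfloor(R-1)/3\rfloor}U(S_1,\delta_*)\ll D(R\ell Q_{t_*},\delta_*)\ll R^r2^iD(P_*,\delta_*)\le R^r2^i.$$

The last step uses Lemma 4 a) and b). On the other hand,

$$U(S_1,\delta_*)\ge U(S_1,\delta_1)\gg D(P_1,\delta_1)>w(P_1)\ge\rho2^{-i-1}.$$

Hence $2^{R/3}\ll R^r4^i/\rho$, which implies $R\ll i+1+\log(1/\rho)$. •

### 4.5 Completion of the proofs

**Proof of Proposition 2.** Put $\omega=4/\kappa$ and $\eta=1-2^{-\gamma}$. Let $F_T$ be the compact set defined by the inequalities (8) with $j,t\le T$. Then $F=\bigcap_TF_T$.

Suppose that $F$ is empty or has dimension less than $1-\gamma$. It can then be covered by open intervals for which the sum of the $(1-\gamma)$-th powers of the lengths is arbitrarily small. By compactness, finitely many of them cover some $F_T$. Hence $F_T\cap[0,1)$ is covered by a finite family $\mathcal I$ of dyadic intervals with

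$$\sum_{I\in\mathcal I}(\operatorname{mes}I)^{1-\gamma}\le\eta/2.\tag{17}$$

For each $j\le T$, apply Section 4.4 to the $j$-th ladder, restricted to $t\le T$, with $\rho=\rho_j=\rho_0j^{-\omega}$. A representative of index $i$ in this ladder satisfies

$$\Theta^{-1}H^\gamma\le\Theta^{-1/2}\ll\big(\rho_j2^{-i/(2r)}\big)^\kappa.$$

By Lemma 7, the sum over all representatives of any one generation obeys

$$\sum\Theta^{-1}H^\gamma\ll\sum_j\rho_j^{\kappa}\big(1+\log(1/\rho_j)\big)\ll\sum_j\rho_j^{\kappa/2}\ll\rho_0^{\kappa/2}.\tag{18}$$

Let $G_s$ be what remains of $[0,1)$ after removing all excluded sets of generation at most $s$ and all $I\in\mathcal I$ of length at least $2^{-s}$. Then $G_0=[0,1)$, and $G_s$ is a union of dyadic intervals of length $2^{-s}$. We claim that

$$\operatorname{mes}G_s\ge2^{-\gamma}\operatorname{mes}G_{s-1}\qquad(s\ge1).$$

Assume this for all generations before $s$. Then $\operatorname{mes}G_{s'}\le2^{\gamma(s-s')}\operatorname{mes}G_{s-1}$ for $0\le s'<s$. For a representative $Q$ of generation $s$, the number $s'=s-\log_2H$ lies in this range by Lemma 4 a). Lemma 6 gives

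$$\operatorname{mes}(E(Q)\cap G_{s-1})\ll\Theta^{-1}\operatorname{mes}G_{s'}\le\Theta^{-1}H^\gamma\operatorname{mes}G_{s-1}.$$

By (18), these sets together remove at most a fraction $\eta/2$ of $G_{s-1}$, provided $\rho_0$ is small in terms of $r,\ell,\gamma$.

Taking $s'=0$, we see that an interval $I\in\mathcal I$ of length $2^{-s}$ has measure at most $(\operatorname{mes}I)^{1-\gamma}\operatorname{mes}G_{s-1}$. By (17), these intervals also remove at most a fraction $\eta/2$. This proves the claim.

Only finitely many sets are removed. So some $y\in[0,1)$ lies in no excluded set and in no interval of $\mathcal I$. In the $j$-th ladder we have $Q_t=Q_{t,0,b}$ for large $b$, and (10) gives $D(Q_t,\rho_j/\#Q_t)\le\rho_j=w(Q_t)$. Lemma 5 now shows that $y\in F_T$. This contradicts the choice of $\mathcal I$. •

**Proof of Theorem 1.** By Lemma 3, each chain gives at most $r+1$ ladders. Number all the ladders so that those of the $j$-th chain have numbers at most $(r+1)j$.

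First consider only $j,t\le T$. Write $k=(k',k'')$ according to the splitting of $\theta$. Choose $g\in\mathbb Z^{d-d_0}$ with $k''\cdot g\ne0$ for the finitely many $k$ occurring in (2). Apply Proposition 2 with

$$\alpha(k)=k'\cdot\theta',\qquad\beta(k)=k''\cdot g,\qquad\gamma=1/(12r+12).$$

For $y\in F$, the vector $\theta''=yg\bmod1$ satisfies (2) for $j,t\le T$, with $c=\rho_0(r+1)^{-\omega}/C_1$. This constant depends only on $K$. Compactness of $[0,1]^{d-d_0}$ gives (2) for all $j$ and $t$.

For the dimension, let $d_0<h\le d$. Replace each $L_t$ by $\phi_t^{-1}(\mathbb Z^h)$, and $Q_t$ by its intersection with the span of this lattice. This preserves (6) and does not increase $\#Q_t$. Apply Proposition 2 with $\alpha(k)=\sum_{i<h}k_i\theta_i$ and $\beta(k)=k_h$, and let $\gamma\to0$.

Whatever $\theta_1,\dots,\theta_{h-1}$ are, we obtain a set of dimension one of values $\theta_h$ for which (2) holds on $\mathbb Z^h\setminus\mathbb Z^{h-1}$ with some positive constant. Marstrand's slicing lemma (see [8], Chapter 7, or [5], Section 2.1) states that a set whose fibres over a set $A$ all have dimension one has dimension at least $\dim A+1$. Induction on $h$ finishes the proof. •

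## 5 Experimental designs for chains of models

### 5.1 Chains with bounded doubling

Taking $d_0=0$ in Theorem 1, and using Lemma 1 and Proposition 1, we obtain:

**Corollary 1** *For every $K$-chain there is a generator satisfying (1) with a constant $C=C(K)$. For this generator, every model $\Lambda$ of the chain and every $n\ge2CN$, we have $q\le2C^2N^2/n^2$ and*

$$IMSE(\hat f_n,f)\le\frac{\sigma^2N}{n}+\Big(3d_\Lambda(f)+\frac{CN}{n}\|f\|_2\Big)^2.\tag{19}$$

*For countably many $K$-chains in $\mathbb Z^d$, one generator achieves this with the constant $Cj^\omega$ for the $j$-th chain.*

**Remark 2** *The error analysis in [16] assumes one integration bound for all the products $fv_k$. No such assumption is needed in (19). If $\sigma>0$, $\|f\|_2$ is bounded and $N=o(n)$, the right side is at most $(1+o(1))\sigma^2N/n+10\,d_\Lambda(f)^2$. For example, $d_\Lambda(f)=O(N^{-\mu/d})$ and $N\asymp n^{d/(2\mu+d)}$ give the rate $n^{-2\mu/(2\mu+d)}$ for every $\mu>0$.*

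### 5.2 Hierarchical models

A model $\Lambda$ is *hierarchical* if $k\in\Lambda$ and $|l_j|\le|k_j|$ for all $j$ imply $l\in\Lambda$. Put $m_j=\max_{k\in\Lambda}|k_j|$, and let $V(\Lambda)=\prod_j(2m_j+1)$ be the size of the bounding box. For these models the existence question has a complete answer. The obstruction is the one known for hyperbolic crosses [12].

**Theorem 2** *For a chain of hierarchical models in $\mathbb Z^d$, the following are equivalent:*

a) *The ratio $V(\Lambda_t)/|\Lambda_t|$ is bounded.*

b) *(DB) holds for some $K$.*

c) *The chain has a good generator.*

d) *There is $C_0$ such that for each $t$ some generator, which may depend on $t$ and may be rational, gives $\|M_n(\Lambda_t)-I\|_{op}\le1/2$ for some $n\le C_0|\Lambda_t|$.*

**Proof.** Since $|\Lambda-\Lambda|\le2^dV(\Lambda)$, a) implies b). By Corollary 1, b) implies c). Clearly c) implies d).

Assume d), and let $\Lambda=\Lambda_t$ and $V=V(\Lambda)$. The set $\Lambda+\Lambda=\Lambda-\Lambda$ is hierarchical. So if $k$ belongs to it, then so do all differences of integer points of $\prod_j[0,|k_j|]$. By Lemma 1, the scalar products of these points with the generator are $1/(4\pi n)$-separated modulo 1. Hence

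$$\prod_j(|k_j|+1)\le4\pi C_0N\qquad\text{for all }k\in\Lambda+\Lambda.$$

With $\tau=1/(2d)$ it follows that

$$|\Lambda+\Lambda|\le\sum_{|k_j|\le2m_j}\Big(\frac{4\pi C_0N}{\prod_j(|k_j|+1)}\Big)^{1-\tau}\le C_2N\,(V/N)^\tau,$$

where $C_2$ depends only on $d$ and $C_0$. The bounding box lies in the $d$-fold sumset of $\Lambda$. Plünnecke's inequality therefore gives $V/N\le C_2^d(V/N)^{1/2}$, and so $V/N\le C_2^{2d}$. •

Thus, for hierarchical models, if separately chosen Kronecker designs work with sample sizes proportional to $N$, then a single open type design does so too.

## 6 Selecting generators component by component

### 6.1 Which partial generators can be completed?

Call $\theta'\in\mathbb R^{d_0}$ *admissible* for a chain if it satisfies that part of (SP) which involves no further components. This means that, for some $c>0$,

$$\|k\cdot\theta'\|\ge c/|\Lambda_t|\qquad\text{for all }t\text{ and all nonzero }k\in(\Lambda_t-\Lambda_t)\cap\mathbb Z^{d_0}.$$

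**Corollary 2** *Let countably many $K$-chains in $\mathbb Z^d$ be given, and let $d_0<d$. A vector $\theta'\in\mathbb R^{d_0}$ can be completed to a generator which is good for all of them if and only if it is admissible for each. In that case the completions form a set of Hausdorff dimension $d-d_0$.*

**Proof.** A generator is good exactly when it satisfies (SP). Admissibility is the part of (SP) with $k\in\mathbb Z^{d_0}$, and Theorem 1 supplies the rest. •

**Remark 3** *Take the boxes $|k_j|\le t^{p_j}$, with $p_j>0$ and $\sum p_j=1$. Their good generators are the weighted badly approximable vectors. Corollary 2 says that $\theta'$ is the projection of such a vector exactly when*

$$\inf_{0\ne k\in\mathbb Z^{d_0}}\ \Big(\max_{j\le d_0}|k_j|^{1/p_j}\Big)\,\|k\cdot\theta'\|>0.$$

*For $d=2$ this is the criterion of [2] and [1]. The algebraic generators of [16] satisfy it whenever $d_0<d$. Indeed, Schmidt's theorem [19] bounds $\|k\cdot\theta'\|\prod_j\max(1,|k_j|)^{1+\varepsilon}$ away from zero for these vectors, for every $\varepsilon>0$.*

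### 6.2 The sieve for convex chains

**Corollary 3** *Let a countable family of convex chains be given, whose dimensions may be unbounded. Every vector which is admissible for the whole family can be extended by one component so that it remains admissible. The possible values of this component form a set of Hausdorff dimension one. Continuing in any such way gives an infinite sequence $(\theta_1,\theta_2,\dots)$ whose first $d$ components are good for every chain of the family lying in $\mathbb Z^d$.*

**Proof.** Let $\theta'\in\mathbb R^{d_0}$ be admissible. For each chain $\Omega_t\cap\mathbb Z^d$ with $d>d_0$, consider the chain $2\Omega_t\cap\mathbb Z^{d_0+1}$. These are $K$-chains with the common constant $K=4^{d_0+1}$. Each contains $0$ and the relevant differences, and its size is at most $4^d|\Omega_t\cap\mathbb Z^d|$. Apply Theorem 1 in dimension $d_0+1$. The process can start from the empty vector, which is admissible. •

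If the family includes the cubes in every finite set of coordinates, then every finite-dimensional coordinate projection of the design is good as well. This is the projection property which the sieve of [16] was designed to secure.

**Remark 4** *Admissibility involves infinitely many inequalities, so Corollary 3 is an existence statement and gives no finite test. The new components are real numbers which need not be square roots, and the constants in Theorem 1 have not been optimized. The Legendre models of [16] are not covered.*
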